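\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}

\begin{document}

\title{The Exact Noise Threshold for Listing Block-Sparsity Patterns,
and an Approximation Scheme for Best Block Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian dictionary with $Rd$ rows and blocks of length
$d$, where $d$ is at least a polynomial in $R$ times the logarithm of the
number of blocks. We ask which patterns of $K$ blocks can explain a noisy
observation. Noise is measured, as in the analysis of block orthogonal
matching pursuit, by the ratio $\theta$ of its largest block correlation
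to the weakest signal block. We show that the line $K/R+\theta=1$ is a
sharp threshold. At any fixed distance below it, every observation has a
bounded number of consistent patterns, and a polynomial-time algorithm
lists them exactly. Above it, one observation can be consistent with all
patterns. We also show that best block subset selection has a
polynomial-time approximation scheme, valid for every observation and every
$K\le(1-\epsilon)R$, although the exact problem remains NP-hard on these
dictionaries. Both algorithms follow from a regularity theorem, which reduces
the exponentially many least squares problems to a bounded number of
representatives.
\end{abstract}

\section{Introduction}
In grouped regression, multi-band sampling and related problems, the
locations of the active blocks of a signal are often of more interest
than their values. The benchmark for finding them is exhaustive search,
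which fits every candidate pattern by least squares \cite{Wainwright}.
For general dictionaries the best fit is hard to find \cite{Natarajan},
and there is strong evidence that it is hard to approximate
\cite{FKT,LMW}. Greedy and convex methods are used in its place. It is
then natural to ask how much sparsity and how much noise must be given up
in exchange for efficiency.

Fang and Li \cite{FangLi}, extending the noiseless theory of \cite{EKB},
showed that block orthogonal matching pursuit (BOMP) finds the pattern
when a ratio $\omega/x_{\rm b,min}$ is below a function of the block
coherence. Here $\omega$ is the largest correlation of a block with the
residual noise, and $x_{\rm b,min}$ is the norm of the weakest signal
block. With $m=Rd$ measurements and $K$ active blocks of length $d$, such
conditions confine $K$ to the order of $\sqrt R$ on a redundant
dictionary \cite{CTX}. Fang and Li described their condition as
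pessimistic and proposed a probabilistic analysis. Sharp isometry
conditions for BOMP have since been found \cite{Wen}. Thresholding,
splicing and longer greedy runs reach $K$ proportional to $R$ under
restricted isometry assumptions \cite{BCDH,Foucart,ZZZW,CDD}. They require
$K/R$ to be small, and their guarantees for an arbitrary observation lose a
constant factor. For long blocks, $\ell_2/\ell_1$ minimization recovers all signals
up to $K\approx R/4$ on highly redundant Gaussian dictionaries, and it
approaches $R/2$ only as the redundancy vanishes \cite{SPH,Stojnic}. Message
passing approaches $K=R$, but for a signal chosen independently of the
dictionary \cite{DJM}.

In this paper, we determine the boundary for Gaussian dictionaries with
polynomially long blocks, in the quantities used in \cite{FangLi}. It is
\[
K/R+\omega/x_{\rm b,min}=1 .
\]
Below this line, we compute exactly the set of patterns that exhaustive
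search would find consistent with the data. We also approximate the best
$K$-block fit of an arbitrary vector within a factor $1+\epsilon$, using
exactly $K$ blocks. Only the dictionary is random: the signal and the
noise may be chosen with full knowledge of it.

\section{Problem Formulation}
We observe $y=Ax+w$, where $A=[A_1\ \ldots\ A_L]\in\mathbb R^{m\times n}$
has blocks $A_l\in\mathbb R^{m\times d}$, $m=Rd$ and $n=Ld$. The signal
$x$ has $K$ nonzero blocks, and $w$ is arbitrary. We fix
$\epsilon\in(0,1)$ and assume throughout that the entries of $A$ are
independent $N(0,1/m)$ variables, with
\begin{equation}\label{model}
L\ge(1+\epsilon)R,\qquad R\ge c,\qquad d\ge R^{c}\log L ,
\end{equation}
where $c$ is a sufficiently large constant. The symbol $\|\cdot\|$
denotes the Euclidean or spectral norm. Running times count real
arithmetic operations, with least squares and singular value
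decompositions treated as polynomial-time primitives.

A \emph{pattern} is a set $S$ of block indices. We write $A_S$ for the
corresponding submatrix, $P_S^\perp$ for the projection onto the
orthogonal complement of its range, and $v_S$ for the restriction of a
vector to $S$, padded with zeros when necessary. Following \cite{FangLi},
we split $y$ into a signal component and an orthogonal noise component:
\[
\tx(S)=A_S^\dagger y,\qquad \tw(S)=P_S^\perp y,\qquad F(S)=\|\tw(S)\|^2 .
\]
The two quantities of interest are
\[
x_{\rm b,min}(S)=\min_{l\in S}\|\tx_l(S)\|,\qquad
\omega(S)=\max_l\|A_l^T\tw(S)\| .
\]
Given a signal floor $\mu>0$ and a noise ratio $\theta\ge0$, define
\[
\mathcal P=\{S:\ |S|=K,\ \ x_{\rm b,min}(S)\ge\mu,\ \ \omega(S)\le\theta\mu\}.
\]
Each $S\in\mathcal P$ is the true pattern of a signal and noise pair that
obeys these bounds and produces $y$, namely $(\tx(S),\tw(S))$. Thus
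$\mathcal P$ is exactly what the observation and the bounds reveal about
the pattern. Our objectives are to compute $\mathcal P$, and to minimize
$F(S)$ subject to $|S|=K$.

For a pattern $S$, define its \emph{field}
\begin{equation}\label{field}
h(S)=(1-|S|/R)\,\tx(S)+A^T\tw(S).
\end{equation}
The first term is supported on $S$ and the second off $S$. A
\emph{pursuit step} replaces $S$ by the $|S|$ blocks on which $h(S)$ has
the largest norms. This is block hard thresholding pursuit
\cite{Foucart} with step size $(1-|S|/R)^{-1}$. Our algorithm starts it
from a bounded number of well-chosen patterns. The constant $M$ and the
size $K^+$, which is slightly larger than $K$, are specified in Appendices
\ref{appC} and \ref{appD}.

\emph{Restarted Pursuit Algorithm:}
\begin{enumerate}
\item Compute a bounded list of coarse estimates $\hat x$, of accuracy
$O(\sqrt R\,\mu)$, by Lemma \ref{local}.
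\item For each $\hat x$, let $\Lambda=\{l:\|\hat x_l\|>M\mu\}$. Apply
Theorem \ref{reg} to $y-A\hat x_\Lambda$ to obtain representatives of the
patterns of size $K^+$ that contain $\Lambda$.
\item For each representative $S'$, form $T$ from $\Lambda$ and the
$K^+-|\Lambda|$ other blocks with the largest $\|h_l(S')\|$. Let $S_0$
consist of the $K$ largest blocks of $\tx(T)$.
\item Apply $\lceil\log_2R\rceil$ pursuit steps to $S_0$. Output the
result if it belongs to $\mathcal P$.
\end{enumerate}

\section{Block-Sparsity Pattern Recovery Analysis}
Let $\kappa=K/R$. To locate the threshold, suppose first that $y$ is pure
noise of unit norm, independent of $A$. For every pattern, the blocks of
$\tx(S)$ then have norm close to $((1-\kappa)R)^{-1/2}$, while $\omega(S)$
is close to $((1-\kappa)/R)^{1/2}$. All patterns therefore have ratio
close to $1-\kappa$. Our first result says that any fixed improvement on
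this ratio leaves only boundedly many patterns, whatever $y$ may be.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is a constant $c$ such that, under
(\ref{model}), the following hold with probability at least $1-L^{-R}$,
for all $1\le K\le(1-\epsilon)R$.
\begin{enumerate}
\item[(i)] If $K/R+\theta\le1-\epsilon$, then for every
$y\in\mathbb R^m$ and $\mu>0$ we have $|\mathcal P|\le c$. The restarted
pursuit algorithm outputs exactly $\mathcal P$ in time
$n^c\log(2+\|y\|/\mu)$.
\item[(ii)] If $K/R+\theta\ge1+\epsilon$, there are $y$ and $\mu$ for
which $\mathcal P$ contains all $\binom LK$ patterns.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

In the region of part (i), the algorithm identifies the pattern whenever
the observation and the bounds determine it. In the region of part (ii),
no decoder can always identify it. An explicit region of uniqueness is as
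follows.

\begin{corollary}\label{unique}
In Theorem \ref{main}(i), suppose also that
$\sqrt{2K/R}+\sqrt\theta\le1-\epsilon$. Then $|\mathcal P|\le1$. Hence the
algorithm recovers the exact pattern of every signal and noise pair with
$x_{\rm b,min}\ge\mu$ and $\omega\le\theta\mu$.
\end{corollary}
\begin{IEEEproof}
Let $S,S'\in\mathcal P$ and $v=\tx(S)-\tx(S')$, so that
$Av=\tw(S')-\tw(S)$. The vector $A^TAv$ vanishes on $S\cap S'$. On
$S\triangle S'$ its blocks have norm at most $\theta\mu\le\theta\|v_l\|$.
Thus $\|Av\|^2\le\theta\|v\|^2$. Property (A1) of Appendix \ref{appA}
gives $\|Av\|\ge(1-\sqrt{2K/R}-1/R)\|v\|$. Therefore $v=0$ and $S=S'$.
\end{IEEEproof}

Our second result makes no assumption at all on how $y$ was produced.

\begin{theorem}\label{ptas}
For every $\epsilon\in(0,1)$ there are a constant $c$ and a deterministic
algorithm such that, under (\ref{model}), the following holds with
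probability at least $1-L^{-R}$. For every $y\in\mathbb R^m$,
$K\le(1-\epsilon)R$ and $\zeta>0$, the algorithm returns a pattern
$\hat S$ of size $K$ with
\[
F(\hat S)\le(1+\epsilon)\min_{|S|=K}F(S)+\zeta^2
\]
in time $n^c\log^2(2+\|y\|/\zeta)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appE}.
\end{IEEEproof}

The term $\zeta$ is a numerical tolerance, and may be exponentially
small. Both theorems rest on a structural fact: up to a small error, the
$\binom LK$ patterns exhibit only boundedly many residual norms and field
profiles.

\begin{theorem}\label{reg}
For all $\epsilon,\alpha,\eta\in(0,1)$ there is a constant $c$ such that,
under (\ref{model}), the following holds with probability at least
$1-L^{-R}$. Given any $y$, any $K\le(1-\alpha)R$ and any set $\Lambda$ of at
most $K$ blocks, one can compute in time $n^c$ at most $c$ patterns of size
$K$ containing $\Lambda$, called representatives. Every pattern
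$S\supseteq\Lambda$ of size $K$ has a representative $S'$ with
\[
|F(S)-F(S')|\le\eta\|y\|^2,\qquad
\max_{|E|\le R}\ \sum_{l\in E}\big(\|h_l(S)\|-\|h_l(S')\|\big)^2\le\eta\|y\|^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

A representative need not share many blocks with $S$. However, when
$\theta<1-\kappa$, a pattern in $\mathcal P$ is precisely the set on which
its own field is largest. It can therefore be read off, approximately,
from the field of its representative. This is why the algorithm reaches
the threshold set by pure noise.

\section{Discussions}
The condition of \cite{FangLi} is
\[
\frac{\omega}{x_{\rm b,min}}<
\frac{[1-(d-1)\nu-(2K-1)d\mu_{\rm B}]^2}{1-(d-1)\nu-(K-1)d\mu_{\rm B}},
\]
with the bracket positive, where $\mu_{\rm B}$ is the block coherence and
$\nu$ the sub-coherence. Even for orthonormal blocks, $d\mu_{\rm B}$ is at
least of order $R^{-1/2}$ \cite{CTX}. For our dictionaries, Corollary
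\ref{unique} replaces the right-hand side by $(1-\sqrt{2K/R})^2$, and
Theorem \ref{main} replaces it by the optimal $1-K/R$ when a bounded list
is allowed.

These statements do not follow from an error bound
$\|\hat x-x\|\le C\|w\|$. The admissible noise can have norm of order
$\sqrt R\,\mu$, so such a bound may exceed the norm of the entire signal.
For example, let $w$ be white Gaussian noise of variance $\sigma_w^2$,
independent of $A$ and $x$, and let $s=\min_{l\in S}\|x_l\|^2/(d\sigma_w^2)$.
The computation used for Theorem \ref{main}(ii) gives, with high probability,
\[
\frac{\omega}{x_{\rm b,min}}=\frac{1-\kappa}{\sqrt{1+(1-\kappa)s}}+o(1).
\]
Thus Theorem \ref{main}(i) covers every fixed signal-to-noise ratio $s>0$
and every fixed $\kappa<1$.

The factor $1+\epsilon$ in Theorem \ref{ptas} cannot be removed, even
though the dictionary is random.

\begin{proposition}\label{hard}
Fix an integer $a\ge22$, and let $d=L^a$, $R=2K$ and $L\ge2R$. Suppose a
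polynomial-time algorithm minimizes $F$ within a factor $1+L^{-10}$ for
all $y$, with probability at least $3/4$ over $A$. Then the clique problem
can be solved in randomized polynomial time.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{appF}.
\end{IEEEproof}

Several ideas in the proofs come from elsewhere. Low-rank approximation
followed by enumeration is the method of Frieze and Kannan \cite{FK}; a
version for rescaled tensors appears in \cite{VKKV}, and regularity was
applied to list decoding in \cite{JST}. Property (A3) below is a
finite-dimensional relative of Haagerup's inequality \cite{Haagerup} and
of the free Rosenthal inequalities \cite{JPX}. We derive it from
\cite{BBvH}. Lemma \ref{wick} is an approximate form of the free Poisson
Wick recursion \cite{Anshelevich}. The new step is to show that least
squares on a Gaussian block dictionary, with an arbitrary right-hand side,
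is governed by tensors to which these methods apply.

\section{Conclusion}
For Gaussian dictionaries with long blocks, the consistent patterns can be
listed exactly in polynomial time up to the sharp boundary
$K/R+\theta=1$, and the best $K$-block fit can be approximated to any fixed
relative accuracy. The exponents in the block length and the running time
depend on $\epsilon$ and are large, so the algorithms are not proposed for
practical use. We have not determined the shortest block length for which
the conclusions hold, nor the exact boundary of the region of uniqueness.

\appendices

\section{Properties of the Dictionary}\label{appA}
Let $B_l=A_lA_l^T-I/R$, which has mean zero. Let $\mathcal Z$ be the set of
vectors in $\{0,\pm1\}^L$ with at most $R$ nonzero entries, and put
$B(z)=\sum_lz_lB_l$. Fix an integer $k_0$, and let $N=R^{2k_0+2}$. A
\emph{word} $\tau=(\tau_1,\ldots,\tau_k)$ is a sequence of
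$|\tau|=k$ \emph{distinct} block indices, with $1\le k\le k_0$. We write
$B_\tau=B_{\tau_1}\cdots B_{\tau_k}$. For an array $a$ indexed by words, let
\[
\|a\|_*^2=\max\Big\{\sum_\tau a_\tau^2,\ \ R\max_l\sum_{\tau\ni l}a_\tau^2\Big\}.
\]

\begin{lemma}\label{gauss}
If $c$ is large enough in terms of $k_0$ and $\epsilon$, the following
hold with probability at least $1-L^{-R}$, for a constant $C_0\ge1$
depending only on $k_0$.
\begin{enumerate}
\item[(A1)] For disjoint $J,Z$ with $|J|+|Z|\le R$, the singular values of
$P_J^\perp A_Z$ are within $\sqrt{|Z|/R}+1/R$ of $\sqrt{1-|J|/R}$. Also,
$\|w\|\le(5/\epsilon)\sqrt R\max_l\|A_l^Tw\|$ for all $w$.
\item[(A2)] If $1\le j\le k_0$ and $z^1,\ldots,z^j\in\mathcal Z$ have
disjoint supports that avoid $l$, then
$\|A_l^TB(z^1)\cdots B(z^j)A_l\|\le C_0R^{-1/2}$.
\item[(A3)] If $a$ has at most $N$ nonzero entries, then
$\|\sum_\tau a_\tau R^{|\tau|/2}B_\tau\|\le C_0\|a\|_*$.
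\end{enumerate}
\end{lemma}

We use the following consequences of (A1) without comment. We have
$\|A_S\|\le3$ for $|S|\le R$, and $\|A_S\|\le5$ for $|S|\le2R$. We have
$\|B(z)\|\le10$ on $\mathcal Z$, and $\|A_l^TA_l-I\|=O(R^{-1/2})$. If
$|S|\le(1-\alpha)R$ and $R$ is large, the smallest singular value of $A_S$
is at least $\alpha/3$.

\begin{IEEEproof}
\emph{(A1).} The singular values of a $p\times q$ standard Gaussian
matrix, $p\ge q$, are within $\sqrt q+s$ of $\sqrt p$, except with
probability $2e^{-s^2/2}$ \cite{DS}. Apply this with $s=\sqrt m/R$ to
$P_J^\perp A_Z$, conditionally on $A_J$, and sum over at most $(2L+1)^R$
pairs. Applied to the transpose of the first $\lceil(1+\epsilon)R\rceil\le2R$
blocks, it gives a smallest singular value of at least $\epsilon/3$. This
proves the second assertion.

\emph{(A2).} The Hanson--Wright inequality \cite{RV} states that, for a
standard Gaussian vector $g$ and an absolute constant $c'>0$,
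\[
\Pr\{|g^TQg-\tr Q|>s\}\le2\exp\big(-c'\min\{s^2/\|Q\|_F^2,\ s/\|Q\|\}\big).
\]
Let $X$ be independent of the blocks in the support of $z\in\mathcal Z$.
Then $\tr(B(z)X)$ is a centered quadratic form with $\|Q\|_F\le\|X\|$ and
$\|Q\|\le\|X\|/m$. Hence
\begin{equation}\label{trace}
|\tr(B(z)X)|\le\sqrt m\,\|X\|
\end{equation}
except with probability $2e^{-c'm}$. Next let $X$ be independent of $A_l$.
For unit vectors $u,v$, the form $u^TA_l^TXA_lv$ has
$\|Q\|_F\le\|X\|/\sqrt m$ and $\|Q\|\le\|X\|/m$. Two $1/4$-nets of size
$9^d$ give
$\|A_l^TXA_l-(\tr X/m)I\|\le C\|X\|R^{-1/2}$, except with probability
$2e^{-d}$. Take $X=B(z^1)\cdots B(z^j)$, bound its trace by (\ref{trace}),
and sum over at most $k_0L(2L+1)^{k_0R}$ choices.

\emph{(A3).} It suffices to treat words of a single length $k$. Constants
may depend on $k$. Fix $a$ with $\|a\|_*\le1$. We first show that
\begin{equation}\label{mean}
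\E\Big\|\sum_\tau a_\tau B_\tau\Big\|\le CR^{-k/2}.
\end{equation}
Color the blocks independently and uniformly with $k$ colors. A word has
color $i$ in position $i$, for all $i$, with probability $k^{-k}$. At the
cost of a factor $k^k$, we may therefore assume that different positions
use disjoint sets of blocks. By Jensen's inequality we may then replace
$B_l$, one position at a time, by
$A_lA_l^T-A_l'A_l'^T=U_lV_l^T+V_lU_l^T$. Here $A_l'$ is an independent
copy, and $U_l,V_l=(A_l\pm A_l')/\sqrt2$ are independent. At the cost of a
further factor $2^k$, we replace $B_l$ by $U_lV_l^T$.

Put $Y_\tau=a_\tau I_m$ for complete words. For a prefix $\pi$ of a word in
the support of $a$, define recursively
\[
Z_{\pi l}=V_l^TY_{\pi l},\qquad Y_\pi=\sum_lU_lZ_{\pi l}.
\]
Let $Y^{(j)}$ and $Z^{(j)}$ be the vertical stacks over prefixes of length
$j$. Each stack has at most $N$ members. We have $\|Y^{(k)}\|\le1$, and we
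must bound $\E\|Y^{(0)}\|$.

For a centered Gaussian matrix $X$ with both dimensions at most $D$,
\cite[Corollary 2.2, Lemma 2.5 and Remark 2.6]{BBvH} give
\[
\E\|X\|\le C\big(\|\E X^TX\|^{1/2}+\|\E XX^T\|^{1/2}
+\|\operatorname{Cov}(X)\|^{1/2}\log^{3/2}D\big),
\]
where $\operatorname{Cov}(X)$ is the covariance matrix of the entries. We
apply this to $Z^{(j)}$ given $Y^{(j)}$, and to $Y^{(j-1)}$ given
$Z^{(j)}$. In both cases $\|\operatorname{Cov}\|^{1/2}$ is at most
$\sqrt{N/m}$ times the norm of the given stack, and
$\sqrt{N/m}\log^{3/2}(Nm)\le R^{-1/2}$.

For $X=Z^{(j)}$ we have $\|\E X^TX\|=\|Y^{(j)}\|^2/R$. The matrix
$\E XX^T$ is block diagonal in $l$, with $(\pi,\pi')$ entry
$m^{-1}\tr(Y_{\pi l}Y_{\pi'l}^T)I_d$. Its norm is thus at most
$\max_l\Phi_l$, where $\Phi_l=m^{-1}\sum_\pi\|Y_{\pi l}\|_F^2$. For
$X=Y^{(j-1)}$ we have $\|\E X^TX\|=\|Z^{(j)}\|^2$ and
$\|\E XX^T\|\le\|Z^{(j)}\|_F^2/m\le\|Z^{(j)}\|^2$. Therefore
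\begin{equation}\label{rec}
\E\|Y^{(j-1)}\|\le CR^{-1/2}\,\E\|Y^{(j)}\|+C\big(\E\max_l\Phi_l\big)^{1/2}.
\end{equation}
A second moment computation gives
$\E\Phi_l=R^{j-k}\sum_{\tau:\tau_j=l}a_\tau^2\le R^{j-k-1}$. Conditionally
on the previous stack, each step of the recursion makes the relevant
squared Frobenius norm a nonnegative combination of $\chi^2$ variables
with at least $d$ degrees of freedom. For an integer $q\le d$, the $L^q$
norm of such a combination is at most three times its mean. Thus
$\|\Phi_l\|_{L^q}\le9^k\E\Phi_l$. At most $N$ indices $l$ occur, so
$q=\lceil\log N\rceil$ gives $\E\max_l\Phi_l\le CR^{j-k-1}$. Now
(\ref{rec}) proves (\ref{mean}) by induction.

On the convex set $\{\max_l\|A_l\|\le2\}$, the function
$\|\sum a_\tau R^{k/2}B_\tau\|$ is $C\sqrt{R^kN}$-Lipschitz in the
Frobenius norm of $A$. Extend it by composing with the nearest-point
projection onto this set. The set contains the event (A1), so by
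(\ref{mean}) the extension has a bounded median. By Gaussian
concentration, it exceeds its median by one with probability at most
$\exp(-m/(CR^kN))$. Take a union bound over at most $L^{kN}$ supports and,
for each, a $1/2$-net of the $\|\cdot\|_*$ unit ball of size $5^N$. This
proves (A3) when $c\ge5k_0+6$ and $R$ is large.
\end{IEEEproof}

\section{Proof of Theorem \ref{reg}}\label{appB}
We first express $F(S)$ and $\|h_l(S)\|^2$ as polynomials of bounded
degree in the indicator of $S$. We then show that these polynomials
essentially depend on boundedly many linear forms.

Assume $\|y\|=1$. Fix an integer $t$, to be chosen later, and apply Lemma
\ref{gauss} with $k_0=2t+1$. We write $X\approx X'$ if
$\|X-X'\|\le C_tR^{-1/2}$, where $C_t$ depends only on $t$. For
$z^1,\ldots,z^k\in\mathcal Z$, define
\[
W(z^1,\ldots,z^k)=\sum_{|\tau|=k}z^1_{\tau_1}\cdots z^k_{\tau_k}B_\tau ,
\]
with $W=I$ when $k=0$. With the random coloring of Appendix \ref{appA},
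$W=k^k\,\E\,B(\bar z^1)\cdots B(\bar z^k)$, where $\bar z^i$ is $z^i$
restricted to color $i$. In particular, $\|W\|\le C_t$.

\begin{lemma}\label{wick}
For $1\le k<k_0$, with $z^0z^1$ denoting the entrywise product,
\[
B(z^0)W(z^1,\ldots,z^k)\approx W(z^0,\ldots,z^k)+W(z^0z^1,z^2,\ldots,z^k)
+\frac{\langle z^0,z^1\rangle}RW(z^2,\ldots,z^k).
\]
\end{lemma}
\begin{IEEEproof}
The terms in which the new index differs from all the others sum to
$W(z^0,\ldots,z^k)$. The terms in which it equals $\tau_j$ sum to
\[
k^k\,\E\sum_la_lB_lXB_lX',\qquad a=z^0\bar z^j,\quad
X=\prod_{i<j}B(\bar z^i),\quad X'=\prod_{i>j}B(\bar z^i).
\]
Expanding both factors $B_l$ gives
$\sum_la_lB_lXB_l\approx\sum_la_lA_l(A_l^TXA_l)A_l^T$. For $j\ge2$, this is
$\approx0$ by (A2). For $j=1$, it is
$\approx\sum_la_lA_lA_l^T=\sum_la_l(B_l+I/R)$. After averaging over
colorings, the part with $B_l$ gives $W(z^0z^1,z^2,\ldots,z^k)$. In the part
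with $I/R$, the index $\tau_1$ runs over the complement of
$\{\tau_2,\ldots,\tau_k\}$. That part therefore equals the last term of the
lemma minus $R^{-1}\sum_{i\ge2}W(z^2,\ldots,z^0z^1z^i,\ldots,z^k)$, and the
latter sum is $\approx0$.
\end{IEEEproof}

\emph{Polynomial representation.} Let $z$ be the indicator of $S$, let
$\kappa=K/R$, and let $H=A_SA_S^T$, so that $B(z)=H-\kappa I$. Define
polynomials by
\[
u_{-1}=0,\quad u_0=1,\quad u_{i+1}=(\lambda-1-\kappa)u_i-\kappa u_{i-1},
\qquad p_i=u_i+u_{i-1}.
\]
In matrix formulas they are evaluated at $H$. Let $D_i=W(z,\ldots,z)$, with
$i$ arguments. We have $D_1=H-\kappa I$, and Lemma \ref{wick} gives
$D_{i+1}\approx(H-1-\kappa)D_i-\kappa D_{i-1}$ for $i\ge1$. Hence
$D_i\approx p_i$.

For $\xi\in\mathcal Z$ and $i,j\le t$, let
$V_{ij}=W(z,\ldots,z,\xi,z,\ldots,z)$, with $i$ copies of $z$ before $\xi$ and
$j$ after it. Put $\bar\xi=\sum_l\xi_l/R$ and
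$H_\xi=\sum_l\xi_lA_lA_l^T$. Note that $V_{00}=B(\xi)$ and
$V_{0j}=V_{j0}^T$. For $i\ge1$, the sequence $V_{ij}$ obeys the same recursion
in $i$ as $D_i$. Only the first step depends on $\xi$.

If $\xi$ is supported off $S$, then $V_{1j}\approx(H-\kappa)V_{0j}$. Hence
$V_{ij}\approx p_iV_{0j}$, and
\begin{equation}\label{off}
V_{ij}\approx p_iB(\xi)p_j .
\end{equation}
If $\xi$ is supported on $S$, then
$V_{1j}\approx(H-1-\kappa)V_{0j}-\bar\xi p_j$. Hence
$V_{ij}\approx u_iV_{0j}-\bar\xi u_{i-1}p_j$. Taking $j=0$ and transposing
gives $V_{0j}\approx H_\xi u_j-\bar\xi p_j$, and so
\begin{equation}\label{on}
V_{ij}\approx u_iH_\xi u_j-\bar\xi p_ip_j .
\end{equation}

Let $q=\sum_{i\le t}(-1)^ip_i=(-1)^tu_t$ and $g=\sum_{i\le t}(-1)^iu_i$. The
recursion gives
\[
q(0)=1+\kappa+\cdots+\kappa^t,\qquad
\lambda g(\lambda)=1+(-1)^t(u_{t+1}+\kappa u_t).
\]
Moreover, $\kappa^{-i/2}u_i$ is the Chebyshev polynomial of the second kind
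in the variable $(\lambda-1-\kappa)/(2\sqrt\kappa)$. Thus
$|u_i|\le(i+1)\kappa^{i/2}$ on $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$. By
(A1), the nonzero eigenvalues of $H$ are within $O(1/R)$ of this interval.
It follows that
\[
\|(1-\kappa)q(H)-P_S^\perp\|\le\delta,\qquad
\|A_S^Tg(H)-A_S^\dagger\|\le\delta .
\]
Here and in the next display, $\delta$ denotes a bound of the form
$C_\alpha\big((t+2)(1-\alpha)^{t/2}+C_tR^{-1/2}\big)$. Split a general $\xi$
into its parts on and off $S$, and sum (\ref{off}) and (\ref{on}) with signs
$(-1)^{i+j}$. By the definition (\ref{field}), we obtain
\begin{equation}\label{poly}
\begin{split}
\Big|F(S)-(1-\kappa)\sum_{i\le t}(-1)^iy^TD_iy\Big|&\le\delta,\\
\Big|\sum_l\xi_l\|h_l(S)\|^2-\bar\xi F(S)
-(1-\kappa)^2\sum_{i,j\le t}(-1)^{i+j}y^TV_{ij}y\Big|&\le\delta .
\end{split}
\end{equation}

\emph{Rescaling the coefficients.} Compute
$f_\tau=R^{|\tau|/2}y^TB_\tau y$ for all words. Fewer than $N$ of them
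satisfy $|f_\tau|\ge R^{-k_0}$. Otherwise, (A3) applied to the signs of $N$
such entries would give $NR^{-k_0}\le C_0\sqrt{RN}$, which is false for
$R>C_0^2$. Replace all the smaller entries by zero. This changes any
$y^TW(z^1,\ldots,z^k)y$ by at most $R^{k/2-k_0}\le R^{-1/2}$.

The array $f$ need not have bounded Euclidean norm, because $y$ may be
aligned with a few blocks. We correct this with weights. For
$b\in[0,\infty)^L$, put $b(\tau)=\sum_{l\in\tau}b_l$ and consider the convex
function
\[
\Psi(b)=\sum_\tau\frac{f_\tau^2}{1+b(\tau)}+\frac1R\sum_lb_l .
\]
At a minimizer, let $a_\tau=f_\tau/(1+b(\tau))$. The optimality conditions
say that $\sum_{\tau\ni l}a_\tau^2\le1/R$, with equality when $b_l>0$.
Therefore
\[
\Sigma:=\sum_\tau a_\tau f_\tau=\sum_\tau a_\tau^2+\frac1R\sum_lb_l,
\qquad\|a\|_*\le\max\{\sqrt\Sigma,1\}.
\]
By (A3), $\Sigma\le C_0\max\{\sqrt\Sigma,1\}$. Hence $\Sigma\le C_0^2$ and
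$\min\Psi\le2C_0^2$. The gradient of $\Psi$ is polynomially bounded, so the
projected gradient method on $[0,2C_0^2R]^L$ finds in polynomial time a
point $b$ with $\Psi(b)\le3C_0^2$. With this $b$, define
\[
T_\tau=f_\tau\prod_{l\in\tau}(1+b_l)^{-1/2},\qquad
\hat z_l=z_l\sqrt{(1+b_l)/R}.
\]
Then $\sum_\tau T_\tau^2\le3C_0^2$, and $\|\hat z\|\le2C_0$ for every
$z\in\mathcal Z$. If $T^{(k)}$ is the multilinear form given by the words of
length $k$, then
\begin{equation}\label{tensor}
|y^TW(z^1,\ldots,z^k)y-T^{(k)}(\hat z^1,\ldots,\hat z^k)|\le R^{-1/2}.
\end{equation}

\emph{Choosing representatives.} Fix $\gamma>0$. For each $k$ and each
position, unfold $T^{(k)}$ into an $L\times L^{k-1}$ matrix. Let $\Pi$ project
onto the span of all left singular vectors of these matrices whose singular
values exceed $\gamma$. Its rank is at most $3k_0C_0^2/\gamma^2$. Suppose that
$z,z'\in\mathcal Z$ satisfy
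\begin{equation}\label{close}
\|\Pi(\hat z-\hat z')\|\le\gamma .
\end{equation}
Replacing $\hat z$ by $\hat z'$ in one argument of $T^{(k)}$ changes its value
by at most $C_t\gamma$. Indeed, the component of $\hat z-\hat z'$ in the range
of $\Pi$ is small, and on the other component the unfolding has norm at
most $\gamma$.

Let $z,z'$ be the indicators of patterns $S,S'$ of size $K$. Apply
(\ref{poly}) and (\ref{tensor}) to both, taking $\xi_l$ to be the sign of
$\|h_l(S)\|^2-\|h_l(S')\|^2$ on $E$ and zero elsewhere. Choose $t$ large,
then $\gamma$ small, and then $R$ large. We find that (\ref{close}) implies
\[
|F(S)-F(S')|\le\eta,\qquad
\sum_{l\in E}\big|\|h_l(S)\|^2-\|h_l(S')\|^2\big|\le\eta .
\]
The inequalities of the theorem follow, since $(r-s)^2\le|r^2-s^2|$ for
$r,s\ge0$.

Finally, $\Pi\hat z=\sum_{l\in S}\varphi_l$ for known vectors $\varphi_l$ in a
space of bounded dimension. Round each $\varphi_l$ to a common grid, with
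error at most $\gamma/(4R)$. All sums of at most $R$ rounded vectors lie in a
ball of bounded radius, so they take polynomially many values. Dynamic
programming over the blocks, recording the cardinality and the rounded sum,
finds a pattern $S\supseteq\Lambda$ of size $K$ for each attainable value.
Divide the ball into boundedly many cells of diameter $\gamma/2$, and keep
one pattern for each attained cell. Two patterns in the same cell satisfy
(\ref{close}). This completes the proof.

\section{Reduction to the Scale of the Noise}\label{appC}
The error in Theorem \ref{reg} is relative to $\|y\|$, which may be far
larger than the noise. We now remove this difficulty. In Appendices
\ref{appC}--\ref{appE} we set $\alpha=\epsilon/2$, so that
$K\le(1-2\alpha)R$. Constants $C,C_1,C_2,\ldots$ depend only on $\epsilon$,
and in particular not on the parameter $M$. Theorem \ref{reg} is used with
finitely many values of $\eta$; we apply Lemma \ref{gauss} once, with the
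largest $k_0$ required. Let $\mathcal X_\sigma$ be the set of block
$K$-sparse vectors $x$ with $\|y-Ax\|\le\sigma$.

\begin{lemma}\label{half}
Given $\hat x$ and $\rho\ge C_1\sigma$, one can compute in polynomial time at
most $C$ vectors such that every $x\in\mathcal X_\sigma$ with
$\|x-\hat x\|\le\rho$ is within $\rho/2$ of one of them.
\end{lemma}
\begin{IEEEproof}
Let $x'$ retain the blocks of $\hat x$ with norm above
$\rho/\sqrt{\alpha R}$. At most $\alpha R$ of them lie outside the support of
$x$. So $v=x-x'$ is supported on a pattern $S$ of size
$K_1=\lfloor(1-\alpha)R\rfloor$, and $\|v\|\le C\rho$. Apply Theorem
\ref{reg}, with size $K_1$ and $\Lambda=\emptyset$, to $r=y-Ax'$. Since
$\|r-Av\|\le\sigma$, we have $\|r\|\le C\rho$. Also, the field $h(S)$ for $r$
is within $C\sigma$ of $(1-K_1/R)v$ on any $R$ blocks.

Let $T$ result from one pursuit step for $r$, applied to the representative
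$S'$ of $S$. Then $\|h_{S\setminus T}(S')\|\le\|h_{T\setminus S}(S')\|$.
Since $v$ vanishes on $T\setminus S$, this gives
$\|v_{S\setminus T}\|\le C(\sqrt\eta\rho+\sigma)$. Consequently
$\|x'+A_T^\dagger r-x\|\le C(\sqrt\eta\rho+\sigma)$, with $C$ independent of
$\eta$. Choose $\eta$ small and $C_1$ large.
\end{IEEEproof}

\begin{lemma}\label{pack}
For every $\sigma>0$, a subset of $\mathcal X_\sigma$ whose pairwise distances
exceed $C_2\sigma$ has at most $C_3$ elements.
\end{lemma}
\begin{IEEEproof}
Take $C_2\ge\max\{2C_1,20/\alpha\}$, and let $X_0$ be a finite set of this
kind. If $X_i$ has diameter $\Delta_i>0$, two applications of Lemma \ref{half}
cover it by $C$ balls of radius $\Delta_i/4$. Let $X_{i+1}$ be the largest
piece, so that $\Delta_{i+1}\le\Delta_i/2$. After some number $s$ of steps a
single point $x$ remains, and $|X_0|\le C^s$.

For each $i<s$, choose $x'\in X_i$ such that $v=x-x'$ has norm at least
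$\Delta_i/2$. Put $a=\alpha/100$. Among the blocks where $x_l\ne0=x'_l$, at
least $\alpha R$ have norm at least $a\Delta_i/\sqrt R$. Otherwise, deleting
the smaller ones would change $v$ by at most $a\Delta_i$ and leave at most
$(1-\alpha)R$ blocks. We would then have
\[
2\sigma\ge\|Av\|\ge(\alpha/3)(1/2-a)\Delta_i-3a\Delta_i
\ge\alpha\Delta_i/10>2\sigma .
\]
On the other hand, at most $\alpha R/2$ blocks of $v$ have norm above
$\Delta_i\sqrt{2/(\alpha R)}$. Hence $x$ has at least $\alpha R/2$ blocks with
$a\le\sqrt R\|x_l\|/\Delta_i\le\sqrt{2/\alpha}$. A given block satisfies this
for boundedly many $i$, and $x$ has at most $R$ nonzero blocks. Thus $s$ is
bounded.
\end{IEEEproof}

\begin{lemma}\label{local}
In time $n^C\log(2+\|y\|/\sigma)$, one can compute at most $C_3$ block
$K$-sparse vectors such that every $x\in\mathcal X_\sigma$ is within $C\sigma$
of one of them.
\end{lemma}
\begin{IEEEproof}
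We maintain a list that covers $\mathcal X_\sigma$ with radius $\rho$,
starting from $\{0\}$ and $\rho=3(\|y\|+\sigma)/\alpha$. Fix $j$ with
$2^j\ge4+22C_2$. While $\rho'=2^{-j}\rho\ge C_1\sigma$, perform the following
round. Apply Lemma \ref{half} $j$ times, and truncate each resulting vector
to its $K$ largest blocks. The covering radius is now at most $2\rho'$.
Discard the vectors outside $\mathcal X_{11\rho'}$; none of them is within
$2\rho'$ of $\mathcal X_\sigma$. Keep a maximal subset of the rest with
pairwise distances above $11C_2\rho'$. By Lemma \ref{pack}, it has at most
$C_3$ elements. Its covering radius is at most $(2+11C_2)\rho'\le\rho/2$.
\end{IEEEproof}

The next lemma describes Step 2 of the algorithm, in the normalization used
in both remaining proofs.

\begin{lemma}\label{zoom}
Let $|S|=K$ and $x=\tx(S)$. Suppose that $\|\tw(S)\|\le C\sqrt R$ and
$\|\hat x-x\|\le C_4\sqrt R$. For a large constant $M$, put
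\[
\Lambda=\{l:\|\hat x_l\|>M\},\qquad K^+=K+\lceil C_4^2R/M^2\rceil .
\]
There is a pattern $S^+\supseteq S\cup\Lambda$ of size $K^+$. From $\hat x$
one can compute boundedly many patterns of size $K^+$ containing $\Lambda$,
one of which, $S'$, satisfies
\[
F(S')\le F(S)+CR/M^2,\qquad
\sum_{l\in E}\big(\|h_l(S')\|-\|h_l(S^+)\|\big)^2\le CR/M^2
\]
for every set $E$ of at most $R$ blocks outside $\Lambda$.
\end{lemma}
\begin{IEEEproof}
We have $|\Lambda\setminus S|\le C_4^2R/M^2$, so $S^+$ exists, and
$K^+\le(1-\alpha)R$ for large $M$. The vector $r=y-A\hat x_\Lambda$ has norm at
most $CM\sqrt R$. For patterns containing $\Lambda$, replacing $y$ by $r$
changes neither $F$ nor the field outside $\Lambda$. Apply Theorem \ref{reg} to
$r$ with $\eta=M^{-4}$, and use $F(S^+)\le F(S)$.
\end{IEEEproof}

We also record a perturbation bound. Let $x=\tx(S)$ and $|T|\le(1-\alpha)R$.
Since $\tx(T)-x_{S\cap T}=(A_T^TA_T)^{-1}A_T^T(Ax_{S\setminus T}+\tw(S))$, we
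have
\begin{equation}\label{pert}
\|\tx(T)-x\|\le C\big(\|x_{S\setminus T}\|+\|A_{T\setminus S}^T\tw(S)\|\big).
\end{equation}

\section{Proof of Theorem \ref{main}}\label{appD}
\emph{Part (i).} Rescale so that $\mu=1$. Fix $S\in\mathcal P$, and put
$x=\tx(S)$ and $e(T)=\|x_{S\setminus T}\|$. Note that
$|S\setminus T|\le e(T)^2$ and $\omega(S)\le1$. The hypothesis
$\theta\le1-\kappa-\epsilon$ gives the gap
\begin{equation}\label{gap}
\|h_l(S)\|-\|h_{l'}(S)\|\ge\epsilon\|x_l\|\qquad(l\in S,\ l'\notin S).
\end{equation}

We first show that pursuit steps converge locally. There is a constant
$\beta>0$ such that, if $|T|=K$ and $e(T)^2\le\beta R$, the next pattern $T'$
satisfies
\begin{equation}\label{contract}
e(T')\le e(T)/2 .
\end{equation}
To see this, let $|E|\le\beta R$, $Z=E\cup(S\triangle T)$ and
$J=S\setminus Z=T\setminus Z$. Then $|Z|\le3\beta R$. By (A1), the matrix
$G=A_Z^TP_J^\perp A_Z$ is within $C\sqrt\beta$ of $(1-\kappa)I$. For both
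$U=S$ and $U=T$ we have $\tw(U)=P_J^\perp(y-A_Z\tx_Z(U))$, and hence
\[
h_Z(U)=A_Z^TP_J^\perp y-\big(G-(1-\kappa)I\big)\tx_Z(U).
\]
Subtract the two identities and use (\ref{pert}), with
$|T\setminus S|=|S\setminus T|\le e(T)^2$. This gives
\begin{equation}\label{smallfield}
\|h_E(T)-h_E(S)\|\le C\sqrt\beta\,e(T).
\end{equation}
Pair the blocks $l\in S\setminus T'$ with the blocks $l'\in T'\setminus S$.
Since $\|h_l(T)\|\le\|h_{l'}(T)\|$, (\ref{gap}) gives
\[
\epsilon\|x_l\|\le\|h_l(T)-h_l(S)\|+\|h_{l'}(T)-h_{l'}(S)\| .
\]
Let $E$ consist of $\min\{|S\setminus T'|,\lfloor\beta R/2\rfloor\}$ of these
pairs. For small $\beta$, (\ref{smallfield}) shows that
$\sum_{l\in E\cap S}\|x_l\|^2\le e(T)^2/4\le\beta R/4$. Each term is at least
one, so there are fewer than $\lfloor\beta R/2\rfloor$ pairs in $E$. Thus $E$
contains all the pairs, and (\ref{contract}) follows.

We next show that one of the starting patterns is close enough. By (A1),
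$\|\tw(S)\|\le\sigma:=5\sqrt R/\epsilon$. Lemma \ref{local} therefore supplies
$\hat x$ with $\|\hat x-x\|\le C_4\sqrt R$. Take $\Lambda,K^+,S^+,S'$ from
Lemma \ref{zoom}. By (\ref{pert}), $v=\tx(S^+)-x$ has norm at most
$C\sqrt{K^+-K}\le C\sqrt R/M$. Moreover,
\[
h(S^+)-h(S)=(1-K^+/R)v-A^TAv-\frac{K^+-K}R\,x ,
\]
and the part of $x$ outside $\Lambda$ has norm at most $CM\sqrt R$. Combining
this with Lemma \ref{zoom}, we obtain
\begin{equation}\label{scores}
\sum_{l\in E}\big(\|h_l(S')\|-\|h_l(S)\|\big)^2\le CR/M^2
\end{equation}
for every set $E$ of at most $R$ blocks outside $\Lambda$.

Let $T$ be formed from $S'$ in Step 3. Since $K^+\ge|S\cup\Lambda|$, the
blocks of $S\setminus T$ can be paired with distinct blocks of
$T\setminus(S\cup\Lambda)$. In each pair the second block has at least as large
a value of $\|h_l(S')\|$. So (\ref{gap}) and (\ref{scores}) give
$e(T)\le C\sqrt R/M$. It follows that $|T\setminus S|\le CR/M^2$, and
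(\ref{pert}) gives $\|\tx(T)-x\|\le C\sqrt R/M$. Truncation to $K$ blocks at
most doubles this error, so $e(S_0)\le C\sqrt R/M$.

For large $M$ we have $e(S_0)^2\le\beta R$. By (\ref{contract}), Step 4 ends
with $e<1$, which means that it ends at $S$. Thus every member of $\mathcal P$
is output, and Step 4 outputs nothing else. The number of starting patterns is
bounded, and hence so is $|\mathcal P|$. The running time follows from Lemma
\ref{local} and Theorem \ref{reg}.

\emph{Part (ii).} Fix $A$ satisfying (A1), and draw $y$ from $N(0,I/m)$. For
a pattern $S$ of size $K$ and any block $l$, the matrix
$G=A_l^TP_{S\setminus\{l\}}^\perp A_l$ is within $CR^{-1/2}$ of $(1-\kappa)I$.
If $l\notin S$, the vector $A_l^T\tw(S)$ is Gaussian with covariance $G/m$. If
$l\in S$, the vector $\tx_l(S)=G^{-1}A_l^TP_{S\setminus\{l\}}^\perp y$ is
Gaussian with covariance $G^{-1}/m$. Apply the concentration of $\chi^2_d$ and
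a union bound over at most $L^{R+1}$ pairs $(S,l)$. With positive probability,
all $S$ satisfy
\[
\omega(S)\le(1+\epsilon/4)\sqrt{\frac{1-\kappa}R},\qquad
x_{\rm b,min}(S)\ge\mu:=\frac{1-\epsilon/4}{\sqrt{(1-\kappa)R}} .
\]
Then $\omega(S)\le(1-\kappa+\epsilon)\mu\le\theta\mu$ for every $S$. This
completes the proof.

\section{Proof of Theorem \ref{ptas}}\label{appE}
Let $S$ be an optimal pattern, and let $x=\tx(S)$. It suffices to find, given
$\sigma\ge\sqrt{F(S)}$, a pattern of size $K$ with value at most
$F(S)+\epsilon\sigma^2/4$. We then try $\sigma=2^{-i}\|y\|$ for
$i=0,1,\ldots$, up to the first value below $\zeta$, and keep the best pattern
found.

Rescale so that $\sigma=\sqrt R$. One of the block $K$-sparse vectors $\hat x$
of Lemma \ref{local} satisfies $\|\hat x-x\|\le C_4\sqrt R$. Let $M$ be a large
constant. The algorithm runs the procedures of both cases below on every
$\hat x$.

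\emph{Case 1: at most $R/M$ blocks $l\in S$ have $\|x_l\|\le M$.} Let $S_0$ be
a pattern of size $K$ containing the support of $\hat x$. Then
$|S\setminus S_0|\le R/M+C_4^2R/M^2\le2R/M$. Consider the patterns
$T=(S_0\setminus D)\cup E$, where $D\subseteq S_0$, $E\cap S_0=\emptyset$ and
$|D|=|E|\le2R/M$. One of them is $S$. With $Z=D\cup E$ and
$G=A_Z^TP_{S_0\setminus D}^\perp A_Z$, we have
\[
F(T)=F(S_0)+\min\big\{v^TGv-2\langle h_E(S_0),v_E\rangle:\ v_D=-\tx_D(S_0)\big\}.
\]
By (A1), $G$ is within $C/\sqrt M$ of $(1-\kappa)I$. Put
$a=\|h_D(S_0)\|^2/(1-\kappa)$ and $b=\|h_E(S_0)\|^2/(1-\kappa)$. Then
\[
|F(T)-F(S_0)-a+b|\le C(a+b)/\sqrt M .
\]
The algorithm minimizes $a-b$ over these patterns, by sorting the blocks for
each value of $|D|$. We always have $b\le CF(S_0)\le CR$. The minimizer has
$a\le b$. For $T=S$, the inequality $F(S)\le F(S_0)$ gives $a\le2b$ when $M$ is
large. Hence the pattern found has value at most $F(S)+CR/\sqrt M$.

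\emph{Case 2: more than $R/M$ blocks $l\in S$ have $\|x_l\|\le M$.} Apply
Lemma \ref{zoom} with $M^2$ in place of $M$. We obtain $S'$ with
$F(S')\le F(S)+CR/M^4$, but with $K^+-K\le CR/M^4$ blocks too many. We show
that they can be removed cheaply.

Call $l\in S'$ \emph{large} if $l\in\Lambda$ or $\|h_l(S')\|>2M$. By
(\ref{pert}) and $F(S^+)\le R$, the field $h(S^+)$ is within $C\sqrt R$ of
$(1-K^+/R)x$ on $S'$. By Lemma \ref{zoom}, all but $CR/M^2$ blocks of
$S'\setminus\Lambda$ therefore satisfy $\|h_l(S')\|\le\|x_l\|+M$. Also, all but
$CR/M^2$ blocks of $\Lambda$ satisfy $\|x_l\|>M$. Thus all but $CR/M^2$ of the
large blocks have $\|x_l\|>M$. The number of large blocks is then at most
$K-R/M+CR/M^2\le K$.

At least $K^+-K$ blocks of $S'$ are therefore not large, and these satisfy
$\|\tx_l(S')\|\le2M/\alpha$. Let $D$ consist of the $K^+-K$ smallest blocks of
$\tx(S')$ in $S'$. Then
\[
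F(S'\setminus D)\le F(S')+\|A\tx_D(S')\|^2\le F(S)+CR/M^2 .
\]
In both cases, a large $M$ makes the excess at most $\epsilon R/4$. This
completes the proof.

\section{Proof of Proposition \ref{hard}}\label{appF}
Take a graph on the vertex set $\{1,\ldots,L\}$, adding isolated vertices so
that $L\ge4K$ and $L$ is large. Draw $A$, and independently draw $g$ from
$N(0,I/m)$. Set
\[
y=g-L^{-7}\sum_{(i,j)}B_iB_jg ,
\]
where the sum is over ordered pairs of adjacent vertices. With probability
$1-o(1)$, the following hold for all patterns $S$ of size $K$ and all $i\ne j$.
The matrices $B_i$ have bounded norm. By the Hanson--Wright inequality, $g^TQg$
is within $L^{-10}$ of $\tr Q/m$ for $Q=P_S^\perp$ and for
$Q=P_S^\perp B_iB_j$. If $i$ or $j$ lies outside $S$, then (\ref{trace}) gives
$\tr(P_S^\perp B_iB_j)/m=O(m^{-1/2})$.

If $i,j\in S$, then $P_S^\perp B_iB_j=P_S^\perp/R^2$ exactly, and
$\tr P_S^\perp/m=1/2$. The term of $F(S)$ that is quadratic in the perturbation
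is $O(L^{-14}L^4)$. Writing $\mathcal E(S)$ for the number of edges inside
$S$, we obtain
\[
F(S)=\frac12-\frac{2L^{-7}}{R^2}\,\mathcal E(S)+O(L^{-10}).
\]
Each edge lowers $F$ by at least $8L^{-9}$. A pattern within a factor
$1+L^{-10}$ of the optimum therefore maximizes $\mathcal E(S)$, and so decides
whether the graph has a clique of size $K$. This completes the proof.

\end{document}
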